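\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\Pro}{\mathbf{P}}
\newcommand{\Es}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{definition}
\newtheorem{thm}{{\it Theorem}}[section]
\newtheorem{Lemma}{{\it Lemma}}[section]
\newtheorem{rem}{{\it Remark}}[section]

\title{Wilks' theorem for stable vector autoregressions under stationary Gaussian noise with known spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Maximum Likelihood Estimator (MLE) of the coefficients of a stable $d$-dimensional autoregression, started at zero and driven by a stationary Gaussian noise with known spectral density $f$. For $d=1$ its limit law is known to be the same for all regular noises. For $d\ge2$ this is false, and the Fisher information may grow faster than any power of the sample size. We prove that the likelihood ratio statistics of linear hypotheses nevertheless keep their $\chi^2$ limits in two cases: for every regular noise if $d\le2$, and in every dimension if $f^{-1}$ is integrable. No smoothness of $f$ is needed, and in both cases the MLE is asymptotically minimax for bounded losses normalized by the observed information. The dimension and the exponent are sharp: for every $d\ge3$ and $0<q<1$ there is a noise with $\|f^{-1}\|^q$ integrable for which the $\chi^2$ limit fails in a first order model.
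\end{abstract}

\section{Statement of the problem}
\subsection{Introduction}

For a stable autoregression driven by Gaussian white noise, the Maximum Likelihood Estimator (MLE) is asymptotically normal \cite{MannWald}, and likelihood ratio statistics have the $\chi^2$ limits of Wilks' theorem \cite{Wilks}. For dependent Gaussian observations, most of the likelihood theory prescribes the shape of the spectral density. Typically it is smooth except for a power singularity at the origin (see \cite{Dahlhaus,CGLL} and, for a recent treatment, \cite{TYZ}).

Brouste, Cai and Kleptsyna \cite{BCK} found that scalar autoregressions need no such assumption. If the noise is stationary and Gaussian, with a known spectral density satisfying Szeg\H{o}'s condition, then the MLE has the same limit law as under white noise. Soltane \cite{Soltane} obtained local asymptotic normality and the $\chi^2$ limit of the likelihood ratio in this model, under a decay condition on the partial correlations. The limit is free of the noise because scalar filters commute, so that the spectral density cancels from the information.

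In a vector autoregression there is no such cancellation. If one component of the noise is much weaker than another near some frequency, the information on certain coefficients grows faster than the sample size. The $\sqrt N$ theory of vector time series (see, \textit{e.g.}, \cite{DH,Hosoya,HR}) does not cover this situation. It is closer to cointegration, where mixed normal limits have been established for integrated and fractionally integrated models \cite{Phillips,Jeganathan,RH,JN}, and where difficulties are known to appear with three orders of integration \cite{Boswijk,Johansen}. These works identify the rates and then apply a functional limit theorem. For a general spectral density neither step is available.

In this paper we determine when the $\chi^2$ limit remains free of the noise. Szeg\H{o}'s condition guarantees it for all stable models if and only if the dimension is one or two. In higher dimension Kolmogorov's minimality condition is sufficient, and its exponent cannot be lowered. The positive results are proved without identifying any rate or any limit of the information matrix. As in \cite{BCK}, the process starts at zero and the covariance of the noise is known.

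\subsection{Statement of the problem}

We observe $X^{(N)}=(X_1,\dots,X_N)$, where $X_n\in\R^d$ and
\begin{equation}\label{model}
X_n=\sum_{i=1}^p\vartheta_iX_{n-i}+\xi_n,\quad n\ge1,\qquad X_n=0,\quad n\le0.
\end{equation}
The unknown $d\times d$ matrices form the parameter $\vartheta=(\vartheta_1,\dots,\vartheta_p)\in\R^k$, $k=pd^2$. Put
$$
A_\vartheta(z)=\Id-\sum_{i=1}^p\vartheta_iz^i,\qquad
\Theta=\{\vartheta:\ \det A_\vartheta(z)\ne0\ \text{ for } |z|\le1\}.
$$
The noise $(\xi_n,\,n\in\mathbb Z)$ is a centered stationary Gaussian sequence with
$\Es\xi_m\xi_n^*=\int e^{i(m-n)\lambda}f(\lambda)$.
Throughout, $\int$ is the integral over $[-\pi,\pi]$ with respect to $d\lambda/2\pi$ and $^*$ is the conjugate transpose. The Euclidean, operator and Hilbert--Schmidt norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_2$.

The noise is called \emph{regular} if it satisfies Szeg\H{o}'s condition
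\begin{equation}\label{szego}
\int\ln\det f>-\infty,
\end{equation}
and \emph{minimal} if it satisfies the stronger condition of Kolmogorov
\begin{equation}\label{kolm}
\int\|f^{-1}\|<\infty.
\end{equation}
Let $\mathcal R(C_0)$ be the set of spectral densities with $\int\tr f\le C_0$ and $\int\ln\det f\ge-C_0$. Every regular density belongs to one of these sets.

The logarithm of the likelihood $\mathcal L(\vartheta,X^{(N)})$ is quadratic in $\vartheta$. We denote by $\hat\vartheta_N$ its maximizer over $\R^k$ and by $-V_N$ its Hessian. Thus $V_N$ is the observed information and $\mathcal I_N(\vartheta,f)=\Es_{\vartheta,f}V_N$ is the Fisher information. For affine subspaces $H_0\subsetneq H_1\subset\R^k$, our object of study is
$$
\LR_N(H_0,H_1)=2\ln\frac{\sup_{H_1}\mathcal L(\cdot,X^{(N)})}{\sup_{H_0}\mathcal L(\cdot,X^{(N)})}.
$$
These statistics include the squared $t$-ratio of any coefficient, the tests for the order and for the vanishing of a block of coefficients, and
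\begin{equation}\label{wald}
\LR_N(\{\vartheta\},\R^k)=(\hat\vartheta_N-\vartheta)^*V_N(\hat\vartheta_N-\vartheta).
\end{equation}

We first write \eqref{wald} as the squared length of the projection of a standard Gaussian vector on a subspace which depends on that vector. An integration by parts shows that the limit is $\chi^2$ when the subspace hardly changes as the vector moves inside it. This change is governed by products of filters, and for $d=2$ these products are controlled by an identity for $2\times2$ matrices.

The results are stated and illustrated in Section~\ref{results}. Section~\ref{prelim} sets up the transformed model, Section~\ref{aux} contains the main lemmas, and the theorems are proved in Section~\ref{proofs}.

\section{Results and illustrations}\label{results}
\subsection{Results}

\begin{thm}\label{main}
Let $\mathbb K\subset\Theta$ be compact and let $\mathcal F\subset\mathcal R(C_0)$. Suppose that one of the following conditions holds:
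\begin{enumerate}
\item[(i)] $d\le2$;
\item[(ii)] $\mathcal F$ consists of one density, which satisfies \eqref{kolm};
\item[(iii)] $\tr\mathcal I_N(\vartheta,f)=o(N^2)$ uniformly on $\mathbb K\times\mathcal F$.
\end{enumerate}
Then
\begin{equation}\label{wilks}
\lim_{N\to\infty}\sup\Big|\Pro_{\vartheta,f}\{\LR_N(H_0,H_1)\le t\}-\Pro\{\chi^2_{\dim H_1-\dim H_0}\le t\}\Big|=0,
\end{equation}
where the supremum is over $t\ge0$, $\vartheta\in\mathbb K$, $f\in\mathcal F$ and all affine subspaces $H_0\subsetneq H_1$ with $\vartheta\in H_0$. Moreover, $\sqrt N(\hat\vartheta_N-\vartheta)$ is asymptotically tight, uniformly on $\mathbb K\times\mathcal F$.
\end{thm}

The next result shows that neither the dimension in (i) nor the exponent in (ii) can be improved.

\begin{thm}\label{counter}
Let $d\ge3$, $p=1$, $\vartheta=0$ and $0<q<1$. There exist a spectral density $f$ with
$$
\int\|f^{-1}\|^q<\infty,
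$$
hence regular, and a sequence $N_j\to\infty$ such that $\LR_{N_j}(\{0\},\R^{d^2})$ converges in law to a distribution whose mean is strictly larger than $d^2$. In particular \eqref{wilks} fails, and for some nominal level the rejection probability of the $\chi^2$ test has a limit along $(N_j)$ which exceeds that level.
\end{thm}

Since the rates depend on the direction and on the noise, it is natural to compare estimators in the metric of the observed information.

\begin{thm}\label{minimax}
Let $f$ be regular with $d\le2$, or minimal with $d$ arbitrary. Let $\mathbb K\subset\Theta$ be a closed ball of positive radius, and let $\psi\ge0$ be bounded, continuous and nondecreasing. Then
$$
\lim_{N\to\infty}\ \inf_{\tilde\vartheta_N}\ \sup_{\vartheta\in\mathbb K}\Es_{\vartheta,f}\,\psi\big((\tilde\vartheta_N-\vartheta)^*V_N(\tilde\vartheta_N-\vartheta)\big)=\Es\,\psi(\chi^2_k),
$$
where the infimum is over all estimators. The maximal risk of the MLE has the same limit.
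\end{thm}

For comparison with \cite{BCK} we also describe the classical regime. For $\alpha=(\alpha_1,\dots,\alpha_p)\in\R^k$ put
\begin{equation}\label{Galpha}
G_\alpha(z)=\Big(\sum_{i=1}^p\alpha_iz^i\Big)A_\vartheta(z)^{-1}.
\end{equation}
A function $G(z)$ is always identified with $\lambda\mapsto G(e^{-i\lambda})$.

\begin{thm}\label{classical}
Let $\vartheta\in\Theta$, $\|f\|\in L^s$ and $\|f^{-1}\|\in L^{s'}$, where $1<s<\infty$ and $1/s+1/s'=1$. Then
$$
\sqrt N(\hat\vartheta_N-\vartheta)\overset{law}{\Rightarrow}\mathcal N(0,\mathcal J^{-1}),\qquad
\alpha^*\mathcal J\alpha=\int\tr\big(f^{-1}G_\alpha fG_\alpha^*\big).
$$
\end{thm}

\begin{rem}
For $d=1$ the density cancels from $\mathcal J$, in agreement with \cite{BCK}. For $d\ge2$ the integral depends on $f$, and under the assumptions of Theorem~\ref{main} it may be infinite.
\end{rem}

\begin{rem}
By Lemma~\ref{rough} below, the MLE is consistent for every $\vartheta\in\Theta$ and every regular noise in every dimension, with error $O_P(N^{-1/4})$. We do not know whether \eqref{szego} alone makes \eqref{wald} tight when $d\ge3$.
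\end{rem}

\subsection{Illustrations}

To see how fast the information can grow, take $p=1$ and $\vartheta=0$. Let $i_N$ be the Fisher information on the coefficient of $X^2_{n-1}$ in the equation for $X^1_n$. It is the squared Hilbert--Schmidt norm of a matrix of the form \eqref{defR}. Bounding this norm below by the operator norm gives, for any nonzero $x\in\R^N$,
\begin{equation}\label{test}
i_N\ge\operatorname{Var}\Big(\sum_{n=2}^Nx_n\xi^2_{n-1}\Big)\Big/\operatorname{Var}\Big(\sum_{n=1}^Nx_n\xi^1_n\Big).
\end{equation}

\paragraph{Fractional Gaussian noise}
Let the components be fractional Gaussian noises with Hurst exponents $\mathsf H_1,\dots,\mathsf H_d\in(0,1)$, and let their coherence matrix have a bounded inverse. Then \eqref{kolm} holds, so Theorem~\ref{main} applies in any dimension. With $x_n=1$, \eqref{test} gives $i_N\ge cN^{2(\mathsf H_2-\mathsf H_1)}$. Hence $i_N/N\to\infty$ when $\mathsf H_2-\mathsf H_1>1/2$.

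\paragraph{Non-invertible moving average noise}
For $d=2$ the theorem covers every finite moving average whose transfer function has a determinant not identically zero, whatever its zeros on the unit circle. If $\xi^1$ is the $m$-th difference of a white noise and $\xi^2$ is white, a smooth taper $x_n=w(n/N)$ gives $i_N\ge cN^{2m}$. Thus (i) is not a special case of (iii).

\paragraph{A zero of infinite order}
Let $d=2$, $f_{11}(\lambda)=\exp(-|\lambda|^{-1/2})$ and $f_{22}=1$, with any cross spectrum for which \eqref{szego} holds. Since $f_{11}\le C_m|1-e^{i\lambda}|^{2m}$ for every $m$, the information $i_N$ grows faster than any power of $N$. All the $\chi^2$ limits remain valid.

\section{Preliminaries}\label{prelim}

To obtain uniform statements we let $\vartheta\in\mathbb K$, $f\in\mathcal R(C_0)$, $H_0$ and $H_1$ depend on $N$ in an arbitrary way. The symbols $O_P$ and $o_P$ refer to such a sequence. The constants $c,C>0$ and $\rho\in(0,1)$ may change from line to line but do not depend on $N$.

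\subsection{Stationary Gaussian sequences}

For an integrable $d\times d$ matrix function $g$, let $T(g)$ be the matrix with blocks $\int e^{i(m-n)\lambda}g(\lambda)$, $1\le m,n\le N$. The map $g\mapsto T(g)$ preserves the order of Hermitian matrices. The covariance matrix of $\xi^{(N)}=(\xi_1,\dots,\xi_N)$ is $\Gamma=T(f)$.

\begin{Lemma}\label{sz}
For $y=(y_1,\dots,y_N)\in(\R^d)^N$,
\begin{equation}\label{impulse}
|\Gamma^{-1/2}y|\le C\sum_{n=1}^Ne^{C\sqrt n}|y_n|.
\end{equation}
Moreover, the eigenvalues $\gamma_j$ of $\Gamma$ satisfy $\sum_j|\ln\gamma_j|\le CN$.
\end{Lemma}

\begin{proof}
We have $\ln^+\|f^{-1}\|\le\tr f-\ln\det f$, so $\int\ln^+\|f^{-1}\|\le2C_0$. For $x\in(\R^d)^N$ put $\hat x(z)=\sum x_nz^n$. Then $x^*\Gamma x=\int\hat x^*f\hat x$, and $|\hat x|^2\le\|f^{-1}\|\,\hat x^*f\hat x$ on the unit circle. The function $\ln|\hat x|^2$ is subharmonic, and the Poisson kernel of a point $z$ with $|z|=1-t$ is at most $2/t$. Jensen's inequality therefore gives
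$$
\ln|\hat x(z)|^2\le\ln(2t^{-1}x^*\Gamma x)+4C_0/t.
$$
Cauchy's formula with $t=1/(2\sqrt n)$ yields $|x_n|\le Ce^{C\sqrt n}(x^*\Gamma x)^{1/2}$, and \eqref{impulse} follows by duality.

Next, $\det\Gamma$ is the product of the determinants of the $N$ finite past prediction error matrices. Each of them is at least $\exp\int\ln\det f$, by the Szeg\H{o} formula \cite{WM}. Hence $\sum|\ln\gamma_j|\le2\tr\Gamma-\ln\det\Gamma\le3C_0N$.
\end{proof}

If $G$ is a bounded matrix function with $G(-\lambda)=\overline{G(\lambda)}$ and $\eta$ is a stationary sequence, we write $G\star\eta$ for the stationary sequence obtained from $\eta$ through the transfer function $G$. The spectral density of $G\star\xi$ is $GfG^*$.

A \emph{stable filter} is a series $G(z)=\sum_{n\ge0}g_nz^n$ with real $d\times d$ coefficients and $\|g_n\|\le C\rho^n$. For such a filter $T(G)$ is block lower triangular, and it acts as the filter $G$ started at zero. The next lemma shows that the effect of the start is bounded.

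\begin{Lemma}\label{transient}
If $G$ is a stable filter and $\eta$ is stationary with $\Es|\eta_0|^2\le C$, then
$$
\Es\big|\Gamma^{-1/2}\big((G\star\eta)^{(N)}-T(G)\eta^{(N)}\big)\big|^2\le C.
$$
\end{Lemma}

\begin{proof}
The $n$-th block of the difference is $\sum_{m\ge n}g_m\eta_{n-m}$, whose $L^2$ norm is at most $C\rho^n$. Apply \eqref{impulse} and Minkowski's inequality.
\end{proof}

\subsection{Model transformation}

The vector $\eps=\Gamma^{-1/2}\xi^{(N)}$ is standard Gaussian in $\R^{dN}$. For a stable filter $G$ define
\begin{equation}\label{defR}
R(G)=\Gamma^{-1/2}T(G)\Gamma^{1/2}.
\end{equation}
Then $R(GG')=R(G)R(G')$, and $R(G)$ is nilpotent if $G(0)=0$. By Lemma~\ref{transient}, $R(G)\eps$ differs from $\Gamma^{-1/2}(G\star\xi)^{(N)}$ by a vector bounded in $L^2$. Comparing covariance matrices, we get
\begin{equation}\label{bounded}
GfG^*\le Cf\quad\Longrightarrow\quad\|R(G)\|=O(1).
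\end{equation}
This applies in particular to scalar filters.

A family $G_1,\dots,G_m$ of stable filters, with $m$ fixed, is called \emph{admissible} if $G_j(0)=0$ for all $j$ and $\int\|\sum\alpha_jG_j\|_2^2\ge c|\alpha|^2$ for all $\alpha\in\R^m$. For such a family we write
$$
R_j=R(G_j),\qquad R_\alpha=\sum_j\alpha_jR_j,\qquad U(x)=(R_1x,\dots,R_mx).
$$
Thus $U(x)$ is a $dN\times m$ matrix and $U(x)\alpha=R_\alpha x$. We also put
$$
U=U(\eps),\quad V=U^*U,\quad U^+=V^{-1}U^*,\quad P=UU^+,\quad S=|P\eps|^2.
$$
Lemma~\ref{rough} will show that $V$ is almost surely invertible for large $N$. The matrix $P$ is the orthogonal projection on the range of $U$. If $\partial_h$ is the derivative with respect to $\eps$ in the direction $h$, then $\partial_hU=U(h)$, and so
\begin{equation}\label{deriv}
\begin{gathered}
\partial_hP=(\Id-P)U(h)U^++\big((\Id-P)U(h)U^+\big)^*,\\
\partial_h\ln\det V=2\tr\big(U^+U(h)\big).
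\end{gathered}
\end{equation}

\subsection{Maximum Likelihood Estimator}

Equation \eqref{model} reads $T(A_\vartheta)X^{(N)}=\xi^{(N)}$, and $\det T(A_\vartheta)=1$. If $\vartheta$ is the true value, then $T(A_{\vartheta+\alpha})X^{(N)}=\xi^{(N)}-T(G_\alpha)\xi^{(N)}$, with $G_\alpha$ given by \eqref{Galpha}. Hence
$$
\ln\frac{\mathcal L(\vartheta+\alpha,X^{(N)})}{\mathcal L(\vartheta,X^{(N)})}=\langle R(G_\alpha)\eps,\eps\rangle-\frac12|R(G_\alpha)\eps|^2.
$$
Let $H$ be an affine subspace containing $\vartheta$, and let $\alpha$ run through an orthonormal basis of $H-\vartheta$. The filters $G_\alpha$ then form an admissible family, because $\mathbb K$ is compact and $A_\vartheta$ is bounded on the unit circle. For this family
\begin{equation}\label{LRS}
\LR_N(\{\vartheta\},H)=S.
\end{equation}
For $H=\R^k$ with its canonical basis,
\begin{equation}\label{mle}
V_N=V,\qquad\hat\vartheta_N-\vartheta=U^+\eps,\qquad\tr\mathcal I_N=\sum_{j=1}^k\|R_j\|_2^2.
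\end{equation}

\subsection{Gaussian polynomials}

Let $\varphi\ne0$ be a polynomial of degree at most $\nu$ in $\eps$. The following facts hold with constants depending only on $\nu$, and not on the number of variables. The $L^1$, $L^2$ and $L^4$ norms of $\varphi$ are equivalent, and $\Es|\nabla\varphi|^2\le\nu\,\Es\varphi^2$ (see \cite{Janson}). The Carbery--Wright inequality \cite{CW} states that
\begin{equation}\label{cw}
\Pro\{|\varphi|\le t(\Es\varphi^2)^{1/2}\}\le Ct^{1/\nu},\qquad t>0.
\end{equation}

We shall use the following consequence. Let $Q\ge0$ and $\varphi$ be sequences of polynomials of bounded degree with $\Es Q=1$, and let $l\ge1$ be fixed. Then for every $t>0$
\begin{equation}\label{upgrade}
\varphi/Q^l=o_P(1)\quad\Longrightarrow\quad\Es\big[|\varphi/Q^l|\,\mathbf 1_{\{Q\ge t\}}\big]\to0.
\end{equation}
Indeed $Q=O_P(1)$, so $\varphi=o_P(1)$, and then \eqref{cw} forces $\Es\varphi^2\to0$.

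\section{Auxiliary results}\label{aux}

We start with two rough estimates. The first is a small ball argument of the kind used in \cite{SMTJR}. The second uses the method of mixtures \cite{PKL,APS}.

\begin{Lemma}\label{rough}
For an admissible family, $V$ is almost surely invertible for large $N$, and
$$
\|U^+\|=O_P(N^{-1/2}),\qquad S=O_P(N^{1/2}).
$$
\end{Lemma}

\begin{proof}
Let $|\alpha|=1$ and $G=\sum\alpha_jG_j=\sum g_nz^n$. Then $\|T(G)\|\le C$ and
$$
\|T(G)\|_2^2=\sum_n(N-n)^+\|g_n\|_2^2\ge cN-C.
$$
So for large $N$ and some $c_1>0$, at least $c_1N$ singular values of $T(G)$ are at least $c_1$. By Lemma~\ref{sz} there is $C_1$ such that each of $\Gamma^{1/2}$ and $\Gamma^{-1/2}$ has at most $c_1N/4$ singular values above $C_1$. Since $T(G)=\Gamma^{1/2}R_\alpha\Gamma^{-1/2}$, the min-max principle shows that at least $c_1N/2$ singular values of $R_\alpha$ are at least $c_1/C_1^2$. The lower tail bound for $\chi^2$ variables now gives
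$$
\Pro\{|R_\alpha\eps|\le2c_2\sqrt N\}\le e^{-cN}
$$
for some $c_2>0$.

By \eqref{impulse} and $\tr\Gamma\le C_0N$, we have $\|U\|\le e^{C_2\sqrt N}$ with probability tending to one. The unit sphere of $\R^m$ has an $e^{-C_2\sqrt N}$-net with at most $e^{C\sqrt N}$ points. A union bound over this net shows that, with probability tending to one, $|U\alpha|\ge c_2\sqrt N|\alpha|$ for all $\alpha$. This is the bound on $U^+$. It also shows that the polynomial $\det V$ is not zero, so it is almost surely positive.

Let $M=U^*\eps$. Since $\det(\Id-R_\alpha)=1$, we have $\Es\exp(\alpha^*M-\frac12\alpha^*V\alpha)=1$ for every $\alpha$. Integrating in $\alpha$ against the standard Gaussian law gives
$$
\Es\Big[\det(\Id+V)^{-1/2}\exp\big(\tfrac12M^*(\Id+V)^{-1}M\big)\Big]=1.
$$
Hence $M^*(\Id+V)^{-1}M\le\ln\det(\Id+V)+O_P(1)=O_P(\sqrt N)$. Finally, on the event $\{V\ge\Id\}$ we have $S=M^*V^{-1}M\le2M^*(\Id+V)^{-1}M$.
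\end{proof}

When $\eps$ moves in the direction of the regressor $R_\alpha\eps$, the regressor $R_\beta\eps$ moves in the direction $R_\beta R_\alpha\eps$. We measure this effect by
\begin{equation}\label{kappa}
\kappa=\sup_{|U\alpha|=|U\beta|=1}\left\{\frac{|\langle(\Id-P)R_\beta R_\alpha\eps,\eps\rangle|}{1+\sqrt S}+|\tr(PR_\alpha)|+\big|\tr\big(U^+U(R_\alpha\eps)\big)\big|\right\}.
\end{equation}
Its role is similar to that of the curvature of a nonlinear regression \cite{BW}. The next proof uses Stein's identity \cite{Stein}. The device of cutting off a determinant and removing the cutoff by \eqref{cw} is borrowed from \cite{NNP}.

\begin{Lemma}\label{stein}
Consider an admissible family of size $m$ and the subfamily of its first $m_0$ members, $1\le m_0\le m$. Give the index $0$ to the objects attached to the subfamily. If $\kappa+\kappa_0=o_P(1)$, then
$$
S\overset{law}{\Rightarrow}\chi^2_m,\qquad S-S_0\overset{law}{\Rightarrow}\chi^2_{m-m_0}.
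$$
\end{Lemma}

\begin{proof}
\emph{Step 1: derivatives.} Let $Q=\det V\det V_0/\Es(\det V\det V_0)$ and consider the vector field $W=P_0\eps$. Write $W=R_\alpha\eps$ and $P\eps=R_\beta\eps$, where $\alpha=U_0^+\eps$ (completed by zeros) and $\beta=U^+\eps$. Then $|U\alpha|^2=S_0\le S=|U\beta|^2$. We claim that
\begin{equation}\label{four}
\begin{aligned}
\operatorname{div}W&=m_0+r_1,&\qquad \partial_W\ln Q&=r_2,\\
\partial_WS_0&=2S_0+r_3,&\qquad \partial_WS&=2S_0+r_4,
\end{aligned}
\end{equation}
where
\begin{equation}\label{errors}
|r_1|+|r_2|\le C(\kappa+\kappa_0)(1+\sqrt S),\qquad|r_3|+|r_4|\le C(\kappa+\kappa_0)S(1+\sqrt S).
\end{equation}

To compute the divergence at a given point, take an orthonormal basis $(b_j)$ of $\R^{dN}$ whose first $m_0$ vectors $b_j=U_0\beta^{(j)}$ span the range of $U_0$. The remaining vectors are annihilated by $U_0^+$. By \eqref{deriv},
$$
r_1=\sum_j\langle b_j,(\partial_{b_j}P_0)\eps\rangle
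=\tr\big((\Id-P_0)R_\alpha\big)+\sum_{j\le m_0}\big\langle(\Id-P_0)R_{\beta^{(j)}}^2\eps,\eps\big\rangle.
$$
The first term equals $-\tr(P_0R_\alpha)$, because $R_\alpha$ is nilpotent. Since $\langle P\eps,W\rangle=S_0$, formulas \eqref{deriv} also give
\begin{gather*}
r_2=2\tr\big(U^+U(R_\alpha\eps)\big)+2\tr\big(U_0^+U_0(R_\alpha\eps)\big),\\
r_3=2\langle(\Id-P_0)R_\alpha^2\eps,\eps\rangle,\qquad r_4=2\langle(\Id-P)R_\beta R_\alpha\eps,\eps\rangle.
\end{gather*}
Now \eqref{errors} follows from \eqref{kappa}.

The functions $QW$, $QS_0$ and $QS$ are polynomials of bounded degree. By \eqref{four}, each $r_j$ is therefore a polynomial of bounded degree divided by a fixed power of $Q$, so that \eqref{upgrade} can be applied to it.

For $\tau>0$ let $\phi$ be a smooth function with values in $[0,1]$, equal to $0$ on $[0,\tau/2]$ and to $1$ on $[\tau,\infty)$. For $s,t\ge0$ put $Y=\exp(-sS_0-t(S-S_0))\le1$. The field $\phi(Q)YW$ is smooth, and it has polynomial growth together with its derivatives. Gaussian integration by parts gives $\Es\langle\phi(Q)YW,\eps\rangle=\Es\operatorname{div}(\phi(Q)YW)$. As $\langle W,\eps\rangle=S_0$, this reads
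\begin{multline}\label{ibp}
\Es\big[\phi(Q)Y\big((1+2s)S_0-m_0\big)\big]\\
=\Es\big[\phi(Q)Y\big(r_1-sr_3-t(r_4-r_3)\big)+Q\phi'(Q)Yr_2\big].
\end{multline}

\emph{Step 2: tightness.} Apply Step 1 with the whole family as subfamily, and take $s=t=0$. Let $\mu=\Es(QS)$. By \eqref{cw}, $1/Q=O_P(1)$, so $S=O_P(\mu)$. Suppose that $\mu\to\infty$ along a subsequence. Then $r_1$ and $r_2$ are $o_P(\sqrt\mu)$, and \eqref{upgrade} and \eqref{ibp} give
$$
\Es[\phi(Q)S]\le m+o(\sqrt\mu).
$$
On the other hand, by \eqref{cw} and Markov's inequality, the event $\{QS\ge c\mu,\ \tau\le Q\le4\}$ has probability at least $1/2$ if $c$ and $\tau$ are small enough. Then $\Es[\phi(Q)S]\ge c\mu/8$, a contradiction. Thus $\mu$ is bounded and $S=O_P(1)$.

\emph{Step 3: the limit.} Now all the $r_j$ are $o_P(1)$, so by \eqref{upgrade} the right side of \eqref{ibp} tends to zero. For $s>0$ the variable $YS_0$ is bounded, and by \eqref{cw} we may let $\tau\to0$ on the left side uniformly in $N$. Hence the Laplace transform $L(s,t)$ of any subsequential limit of $(S_0,S-S_0)$ satisfies $-(1+2s)\partial_sL=m_0L$. That is,
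$$
L(s,t)=(1+2s)^{-m_0/2}L(0,t).
$$
The case of the whole family gives $S\Rightarrow\chi^2_m$. In the general case it follows that $L(t,t)=(1+2t)^{-m/2}$, and so $L(0,t)=(1+2t)^{-(m-m_0)/2}$.
\end{proof}

The two remaining lemmas serve for case (i). In that case the columns of $U$ may be very large and almost collinear, with a random linear relation between them. The following bounds are not affected by this.

\begin{Lemma}\label{minors}
Consider an admissible family. Let $h$ be a centered Gaussian vector in $\R^{dN}$, possibly dependent on $\eps$, with $\Es hh^*\le C\,\Id$. Then
\begin{gather*}
\tr\big(U^+U(h)\big)=O_P(1),\qquad\|(\Id-P)U(h)U^+\|=O_P(1),\\
\|U^+U(h)U^+\|=O_P(N^{-1/2}).
\end{gather*}
\end{Lemma}

\begin{proof}
Let $\omega=R_1\eps\wedge\dots\wedge R_m\eps$ be the vector of the $m\times m$ minors of $U$, so that $|\omega|^2=\det V$. A given minor $\varphi$ is a polynomial in $m^2$ linear forms of $\eps$. Its gradient therefore lies in a deterministic subspace of dimension at most $m^2$. If $\Pi$ is the projection on this subspace, then
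$$
\Es(\partial_h\varphi)^2\le\big(\Es|\nabla\varphi|^4\big)^{1/2}\big(\Es|\Pi h|^4\big)^{1/2}\le C\,\Es|\nabla\varphi|^2\le C\,\Es\varphi^2.
$$
Summing over the minors gives $\Es|\partial_h\omega|^2\le C\,\Es|\omega|^2$. By \eqref{cw}, applied to $|\omega|^2$, we get $|\partial_h\omega|/|\omega|=O_P(1)$. Expanding $\partial_h\omega$ with the help of an orthonormal basis of the range of $U$, we find
$$
\frac{|\partial_h\omega|^2}{|\omega|^2}=\big(\tr U^+U(h)\big)^2+\|(\Id-P)U(h)U^+\|_2^2.
$$
This proves the first two bounds. By \eqref{deriv}, $\|\partial_hP\|_2$ and $\partial_h\ln\det V$ are $O_P(1)$.

The same holds for the matrices $P_{(j)}$ and $V_{(j)}$ of the family with $G_j$ removed (for $m=1$ put $P_{(j)}=0$ and $\det V_{(j)}=1$). The $j$-th row $w_j^*$ of $U^+$ satisfies
$$
w_jw_j^*=\frac{\det V_{(j)}}{\det V}\,(P-P_{(j)}),\qquad |w_j|^2=\frac{\det V_{(j)}}{\det V}.
$$
Therefore $|w_j|\,|\partial_hw_j|\le\|\partial_h(w_jw_j^*)\|_2=O_P(1)|w_j|^2$. With Lemma~\ref{rough} this gives $\|\partial_hU^+\|=O_P(N^{-1/2})$. Differentiating $U^+U=\Id$, we obtain $U^+U(h)U^+=-(\partial_hU^+)P$, and the third bound follows.
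\end{proof}

The restriction on the dimension is used only in the next lemma.

\begin{Lemma}\label{two}
Let $d\le2$ and consider an admissible family. There are centered Gaussian vectors $h_j$, $h_i'$, $h''_{ij}$ with covariance matrices at most $C\,\Id$ such that
\begin{equation}\label{product}
R_iR_j\eps=R_ih_j+R_jh_i'+h''_{ij},\qquad1\le i,j\le m.
\end{equation}
\end{Lemma}

\begin{proof}
For $d=1$ take $h_j=R_j\eps$ and $h'_i=h''_{ij}=0$, and use \eqref{bounded}.

Let $d=2$. Choose a measurable orthonormal eigenbasis of $f(\lambda)$ for $\lambda>0$, and use its complex conjugate at $-\lambda$. For a matrix function $G$ written in this basis, define
$$
G=\begin{pmatrix}g_{11}&g_{12}\\g_{21}&g_{22}\end{pmatrix},\qquad
G^\flat=\begin{pmatrix}g_{11}&0\\0&g_{22}\end{pmatrix},\qquad
G^\sharp=\begin{pmatrix}g_{22}&0\\0&g_{11}\end{pmatrix}.
$$
The matrices $G(G'-G'^\flat)$ and $G'G^\sharp$ have the same off-diagonal entries, namely $g_{11}g'_{12}$ and $g_{22}g'_{21}$. Hence
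$$
G_iG_j=G_iG_j^\flat+G_jG_i^\sharp+\Delta_{ij},
$$
where $\Delta_{ij}$ is bounded and diagonal in the chosen basis. It follows that
$$
(G_iG_j)\star\xi=G_i\star(G_j^\flat\star\xi)+G_j\star(G_i^\sharp\star\xi)+\Delta_{ij}\star\xi.
$$

A bounded function $\Delta$ which is diagonal in this basis satisfies $\Delta f\Delta^*\le Cf$. So the Gaussian vector $\Gamma^{-1/2}(\Delta\star\xi)^{(N)}$ has covariance at most $C\,\Id$. Let $h_j$ and $h_i'$ be these vectors for $\Delta=G_j^\flat$ and $\Delta=G_i^\sharp$.

Restrict the last identity to the times $1,\dots,N$ and multiply it by $\Gamma^{-1/2}$. By Lemma~\ref{transient}, the outer filters $G_iG_j$, $G_i$, $G_j$ may be replaced by $T(G_iG_j)$, $T(G_i)$, $T(G_j)$ at the cost of jointly Gaussian vectors bounded in $L^2$. Collecting these vectors and $\Gamma^{-1/2}(\Delta_{ij}\star\xi)^{(N)}$ in $h''_{ij}$ gives \eqref{product}.
\end{proof}

\section{Proofs}\label{proofs}

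We shall need two elementary bounds for Toeplitz matrices. If $f^{-1}$ is integrable and $\|g\|\in L^s$, $1\le s<\infty$, then
\begin{equation}\label{toep}
\Gamma^{-1}\le T(f^{-1}),\qquad\|T(g)\|=o(N^{1/s}).
\end{equation}
For the first, apply $T$ to the blocks of $\left(\begin{smallmatrix}f&\Id\\\Id&f^{-1}\end{smallmatrix}\right)\ge0$ and take a Schur complement. For the second, $|\hat x|^2\le N|x|^2$ on the unit circle, so H\"older's inequality gives $\|T(g)\|\le N^{1/s}\|g\|_{L^s}$. One then approximates $g$ by bounded functions. Below, $E_{ab}$ denotes the $d\times d$ matrix units.

\subsection{Proof of Theorem~\ref{main}}

It is enough to prove convergence in law along any sequence of admissible choices of $\vartheta,f,H_0,H_1$ with $\dim H_0=m_0$ and $\dim H_1=m$ fixed. Choose an orthonormal basis of $H_1-\vartheta$ whose first $m_0$ vectors span $H_0-\vartheta$. By \eqref{LRS}, $\LR_N(H_0,H_1)=S-S_0$, where $S_0=0$ if $m_0=0$.

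By Lemma~\ref{stein}, we have only to show that $\kappa=o_P(1)$ for every family obtained through \eqref{Galpha} from an orthonormal system in $\R^k$. The last assertion of the theorem will then follow from $|\hat\vartheta_N-\vartheta|\le\|U^+\|\sqrt S$ and Lemma~\ref{rough}.

All the bounds below are uniform over $|U\alpha|=|U\beta|=1$. By Lemma~\ref{rough},
\begin{equation}\label{small}
|\alpha|,\ |\beta|\le\|U^+\|=O_P(N^{-1/2}).
\end{equation}
If $(e_j)$ is the canonical basis of $\R^m$, the two traces in \eqref{kappa} are
\begin{equation}\label{traces}
\tr(PR_\alpha)=\sum_je_j^*U^+R_\alpha R_j\eps,\qquad
\tr\big(U^+U(R_\alpha\eps)\big)=\sum_ie_i^*U^+R_iR_\alpha\eps.
\end{equation}

\paragraph{Case (i)}
By \eqref{product},
$$
R_\beta R_\alpha\eps=\sum_j\alpha_jU(h_j)\beta+\sum_i\beta_iU(h_i')\alpha+\sum_{i,j}\beta_i\alpha_jh''_{ij}.
$$
Write $\beta=U^+(U\beta)$ in the factor $U(h_j)\beta$, and $\alpha=U^+(U\alpha)$ in the factor $U(h_i')\alpha$. Lemma~\ref{minors}, \eqref{small} and $|h''_{ij}|=O_P(\sqrt N)$ then give
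$$
|(\Id-P)R_\beta R_\alpha\eps|=O_P(N^{-1/2}).
$$

Consider the larger admissible family
$$
z^lE_{ab}\big/(\det A_\vartheta(z))^2,\qquad1\le l\le2dp,\quad1\le a,b\le d,
$$
and let $\widetilde P$ be its projection. Its linear span contains all the $G_i$ and all the $G_iG_j$. So the vector $(\Id-P)R_\beta R_\alpha\eps$ lies in the range of $\widetilde P$. By Lemma~\ref{rough},
$$
|\langle(\Id-P)R_\beta R_\alpha\eps,\eps\rangle|\le O_P(N^{-1/2})\,|\widetilde P\eps|=O_P(N^{-1/4}).
$$

Next, \eqref{product} and \eqref{traces} give
$$
\tr(PR_\alpha)=\sum_je_j^*U^+U(h_j)U^+(U\alpha)+\sum_i\alpha_i\tr\big(U^+U(h_i')\big)+\sum_{i,j}\alpha_ie_j^*U^+h''_{ij}.
$$
Each of the three sums is $O_P(N^{-1/2})$, by Lemma~\ref{minors} and \eqref{small}. The second trace in \eqref{traces} has the same expression, with $h$ and $h'$ exchanged and $h''_{ij}$ replaced by $h''_{ji}$. Thus $\kappa=O_P(N^{-1/4})$.

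\paragraph{Case (iii)}
The function $z^{-1}G_iG_jA_\vartheta$ is a stable filter. If $s_{ab}$ are its entries, then
$$
R_iR_j=\sum_{a,b}R(s_{ab}\Id)\,R(zE_{ab}A_\vartheta^{-1}).
$$
By \eqref{bounded} and \eqref{mle}, $\|R_iR_j\|_2\le C(\tr\mathcal I_N)^{1/2}=o(N)$. Also $\tr(R_iR_j)=0$, by nilpotency. Computing second moments, we see that $|R_iR_j\eps|$ and $\langle R_iR_j\eps,\eps\rangle$ are both $o_P(N)$. By \eqref{small},
$$
|\langle(\Id-P)R_\beta R_\alpha\eps,\eps\rangle|\le|\langle R_\beta R_\alpha\eps,\eps\rangle|+|R_\beta R_\alpha\eps|\sqrt S=o_P(1)(1+\sqrt S),
$$
and both traces in \eqref{traces} are $o_P(1)$. Thus $\kappa=o_P(1)$.

\paragraph{Case (ii)}
We check condition (iii). We have $G_jfG_j^*\le C\|f\|\,\Id$ uniformly on $\mathbb K$. Lemma~\ref{transient} and \eqref{toep} with $s=1$ give
$$
\|R_j\|_2^2\le2\tr\big(\Gamma^{-1}T(G_jfG_j^*)\big)+C\le C\,\big\|T(\|f\|\Id)\big\|\;N\!\int\tr f^{-1}+C=o(N^2).
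$$
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{counter}}

Fix $\gamma$ with $1<\gamma<\min(2,1/q)$ and put $g_0(\lambda)=|1-e^{3i\lambda}|^\gamma$. Let $\mathcal B$ be the set of spectral densities $f$ such that $g_0\Id\le f\le C_fg_0\Id$ for some constant $C_f$. These densities are regular.

In Steps 1 to 3 we fix $f\in\mathcal B$, with its noise $\xi$, its matrix $\Gamma$ and its vector $\eps$. We show that a vanishing periodic perturbation of $\xi$ produces a limit law other than $\chi^2_{d^2}$. In Step 4 we superpose such perturbations.

\paragraph{Step 1: a periodic perturbation}
An element of $(\R^3)^d$ defines a sequence of period $3$ in $\R^d$, its $a$-th slot being one period of the $a$-th component. Let $\iota:(\R^3)^d\to\R^{dN}$ give the first $N$ terms of this sequence. Let $D$ be the cyclic lag on $\R^3$. We let $D$ act inside each slot, and $d\times d$ matrices act on the slot index, so that the two actions commute.

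Put $Z=\Gamma^{-1/2}\iota$. We claim that for large $N$
\begin{equation}\label{Zlarge}
|Zy|^2\ge cN^{1+\gamma}|y|^2.
\end{equation}
Let $|y|=1$ and $x_n=\frac nN(1-\frac nN)(\iota y)_n$. Then $\langle x,\iota y\rangle\ge cN$, $\int|\hat x|^2\le CN$ and $\int|1-e^{3i\lambda}|^2|\hat x|^2\le C/N$. H\"older's inequality gives $x^*\Gamma x\le C\int g_0|\hat x|^2\le CN^{1-\gamma}$. Since $|Zy|^2\ge\langle x,\iota y\rangle^2/x^*\Gamma x$, the claim follows.

Set $\sigma=(\gamma-1)/12$ and $\delta=N^{-1/2-\sigma}$. Give the components the levels $\ell_1=0$, $\ell_2=1$ and $\ell_a=2$ for $a\ge3$, and define
$$
F_0=\Id+E_{32}D,\qquad F=N^{-\sigma}\operatorname{diag}(\delta^{\ell_1},\dots,\delta^{\ell_d})F_0.
$$
Let $\zeta=(\zeta_1,\dots,\zeta_d)$ be standard Gaussian in $(\R^3)^d$ and independent of $\xi$. As $F$ commutes with $D$, the periodic sequence defined by $F\zeta$ is stationary. Its spectral measure is carried by $\{0,\pm2\pi/3\}$ and has mass $O(N^{-2\sigma})$.

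We add this sequence to the noise. Since $\vartheta=0$, the observation is
$$
X=\xi^{(N)}+\iota F\zeta,\qquad\text{with covariance}\quad\Sigma=\Gamma+\iota FF^*\iota^*.
$$
For this noise, $\LR_N=\LR_N(\{0\},\R^{d^2})$ is the squared norm of the projection of $X$ on the span of the regressors $T(zE_{ab})X$, in the scalar product defined by $\Sigma^{-1}$.

\paragraph{Step 2: the limit law}
Let $Z^+=(Z^*Z)^{-1}Z^*$ and
$$
\Pi=\Id-ZZ^+,\qquad\Xi=F^{-1}Z^+,\qquad\Omega=(\Id+\Xi\Xi^*)^{-1/2}.
$$
The matrices $\Id-\Pi$ and $\Xi$ have rank $3d$. By \eqref{Zlarge}, $\|\Xi\|\le CN^{1+3\sigma-(1+\gamma)/2}\to0$, so $\Omega\to\Id$. The identity
$$
Z^*(\Id+ZFF^*Z^*)^{-1}Z=\big((Z^*Z)^{-1}+FF^*\big)^{-1}
$$
shows that $y^*\Sigma^{-1}y=|\Phi(y)|^2$, where
$$
\Phi(y)=\big(\Omega\,\Xi\,\Gamma^{-1/2}y,\ \Pi\,\Gamma^{-1/2}y\big).
$$
Note that $\Phi(\iota y)=(\Omega F^{-1}y,0)$. In particular $\Phi(X)=(\zeta+o_P(1),\Pi\eps)$.

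The matrices $R_{ab}=R(zE_{ab})$, formed with the unperturbed density $f$, are bounded by \eqref{bounded}. We have
$$
T(zE_{ab})X=\Gamma^{1/2}R_{ab}\eps+\iota E_{ab}DF\zeta+v_{ab},
$$
where $v_{ab}$ is supported at time $1$ and depends only on $\zeta$. By \eqref{impulse}, $|\Gamma^{-1/2}v_{ab}|=o_P(1)$. Put $u_{ab}=F_0^{-1}E_{ab}DF_0\zeta$. Then
$$
\Phi(T(zE_{ab})X)=\big(\delta^{\ell_b-\ell_a}\Omega u_{ab}+o_P(1),\ \Pi R_{ab}\eps+\Pi\Gamma^{-1/2}v_{ab}\big).
$$
The second component is $R_{ab}\eps+O_P(1)$, and its scalar product with $\Pi\eps$ is $\langle R_{ab}\eps,\eps\rangle+O_P(1)$. Here we used the bounded rank of $\Id-\Pi$ and the independence of $v_{ab}$ and $\eps$. Both $|R_{ab}\eps|$ and $\langle R_{ab}\eps,\eps\rangle$ are $O_P(\sqrt N)$, since $R_{ab}$ is bounded and has trace zero.

Call $(a,b)$ \emph{fast} if $\ell_a>\ell_b$, and \emph{slow} otherwise. There are $2d-3$ fast pairs. Multiply the fast regressors by $\delta^{\ell_a-\ell_b}=o(N^{-1/2})$ and the slow ones by $N^{-1/2}$. Up to $o_P(1)$, their Gram matrix and their scalar products with $\Phi(X)$ are then those of the vectors
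$$
(u_{ab},0)\quad\text{(fast pairs)},\qquad(0,N^{-1/2}R_{ab}\eps)\quad\text{(slow pairs)},
$$
with $(\zeta,\eps)$ in place of $\Phi(X)$. These scalar products are $O_P(1)$. The inverse Gram matrix of the slow vectors is $O_P(1)$ by Lemma~\ref{rough}, and the fast vectors, listed in Step 3, are almost surely linearly independent. Hence
$$
\LR_N=S'+S''_N+o_P(1),
$$
where $S'$ is the squared norm of the projection of $\zeta$ on the span of the fast $u_{ab}$, and $S''_N$ is that of $\eps$ on the span of the slow $R_{ab}\eps$.

The variables $S'$ and $S_N''$ are independent. The Fisher information of the unperturbed model at $\vartheta=0$ is $O(N)$, so Theorem~\ref{main}(iii) gives $S''_N\Rightarrow\chi^2_{d^2-2d+3}$. Thus $\LR_N$ converges in law to a distribution $\mathcal D$ which does not depend on $f\in\mathcal B$.

\paragraph{Step 3: the mean of the limit}
Put $x=D\zeta_1$ and $y=D\zeta_2$. For $a\ge3$, the vectors $u_{a1}$ and $u_{a2}$ have $x$ and $y$, respectively, in slot $a$ and zeros elsewhere. The vector $u_{21}$ has $x$ in slot $2$, $-Dx$ in slot $3$ and zeros elsewhere.

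Let $\mathbf n\in\R^3$ be a unit vector orthogonal to $x$ and $y$. Orthogonalizing $u_{21}$ against the other fast vectors gives $\Es S'=2(d-2)+\Es\mathsf T^2$, where
$$
\mathsf T=\frac{\langle x,\zeta_2\rangle-\langle Dx,\mathbf n\rangle\langle\mathbf n,\zeta_3\rangle}{(|x|^2+\langle Dx,\mathbf n\rangle^2)^{1/2}}.
$$
Let $b_0=x/|x|$ and $\varrho=\langle Db_0,\mathbf n\rangle^2$. We have $\langle b_0,\zeta_2\rangle=\langle Db_0,y\rangle$, so integration in $\zeta_3$ gives
$$
\Es\mathsf T^2=1+\Es\,\frac{\langle Db_0,y\rangle^2-1}{1+\varrho}.
$$

Given $x$, choose an orthonormal basis $(b_0,b_1,b_2)$ with $Db_0=b_0\cos\varphi+b_1\sin\varphi$. Almost surely $\sin\varphi\ne0$, because $D$ has only one real eigendirection. The coordinates $y_0,y_1,y_2$ of $y$ in this basis are independent standard normal variables, and
$$
\langle Db_0,y\rangle=y_0\cos\varphi+y_1\sin\varphi,\qquad\varrho=\frac{y_2^2\sin^2\varphi}{y_1^2+y_2^2}.
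$$
Integration in $y_0$ gives
$$
\Es\mathsf T^2-1=\Es\Big[\sin^2\varphi\ \frac{y_1^2-1}{1+\varrho}\Big].
$$
For fixed $x$ and $y_2\ne0$, the factor $1/(1+\varrho)$ is strictly increasing in $y_1^2$, so its covariance with $y_1^2$ is positive. Hence $\Es\mathsf T^2>1$, and the mean of $\mathcal D$ exceeds $d^2$.

\paragraph{Step 4: a single noise}
For fixed $N>d$ the regressors are almost surely linearly independent. So the law of $\LR_N$ depends continuously on the positive definite covariance matrix of the sample.

Convolve the spectral measure of the periodic perturbation with the uniform law on $[-2w,-w]\cup[w,2w]$. For small $w>0$ this gives a bounded density which vanishes near the zeros of $g_0$, so its sum with $f$ is again in $\mathcal B$. The total mass is unchanged, and the covariances converge as $w\to0$. We have thus proved the following. For any $f\in\mathcal B$ and $t>0$ there are arbitrarily large $N$, and $f'\in\mathcal B$ with $\|f'-f\|_{L^1}<t$, such that the law of $\LR_N$ for the noise $f'$ is at L\'evy distance less than $t$ from $\mathcal D$.

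Start with $f_0=g_0\Id$, $t_0=1$ and $N_0=d$. At stage $j$ choose $N_j>N_{j-1}$ and $f_j\in\mathcal B$ such that $\|f_j-f_{j-1}\|_{L^1}\le t_{j-1}/2$ and the L\'evy distance at size $N_j$ is less than $1/j$. Then choose $t_j\le t_{j-1}/2$ so small that the last inequality holds for every spectral density within $t_j$ of $f_j$ in $L^1$.

The $f_j$ converge in $L^1$ to a density $f\ge g_0\Id$, and $\|f-f_j\|_{L^1}\le t_j$ for all $j$. For this density $\LR_{N_j}\Rightarrow\mathcal D$. Also $\int\|f^{-1}\|^q\le\int g_0^{-q}<\infty$, because $\gamma q<1$.

Finally, the mean of a nonnegative variable is the integral of its tail. So there is a continuity point $t$ of $\mathcal D$ with $\mathcal D((t,\infty))>\Pro\{\chi^2_{d^2}>t\}$, which gives the last assertion. \qed

\subsection{Proof of Theorem~\ref{minimax}}

By \eqref{wald} and Theorem~\ref{main}, the maximal risk of the MLE tends to $\Es\psi(\chi^2_k)$.

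For the lower bound take the uniform prior on $\mathbb K$. The log-likelihood is quadratic, so the posterior is the law $\mathcal N(\hat\vartheta_N,V_N^{-1})$ conditioned on $\mathbb K$. Let $\pi_N$ be the mass that this normal law gives to $\mathbb K$. By Anderson's inequality \cite{Anderson}, the posterior risk of any estimator is at least
$$
\Es\psi(\chi^2_k)-(1-\pi_N)\sup\psi.
$$
For every $\vartheta$ in the interior of $\mathbb K$ we have $\hat\vartheta_N\to\vartheta$ and $V_N^{-1}\to0$ in probability, so $\pi_N\to1$ in probability. By dominated convergence, the Bayes risk, and hence the minimax risk, is at least $\Es\psi(\chi^2_k)-o(1)$. \qed

\subsection{Proof of Theorem~\ref{classical}}

Fix $\alpha\ne0$ and put $g=G_\alpha fG_\alpha^*$ and $R=R(G_\alpha)$. Then $\|g\|\in L^s$ and $0<\alpha^*\mathcal J\alpha<\infty$. By Lemma~\ref{transient} and \eqref{toep},
\begin{gather*}
\|R\|\le\big(\|T(f^{-1})\|\,\|T(g)\|\big)^{1/2}+O(1)=o(\sqrt N),\\
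\|R\|_2=\big(\tr\Gamma^{-1}T(g)\big)^{1/2}+O(1).
\end{gather*}
Write $g_{[N]}$ for the $N$-th Fej\'er mean of $g$. Since $g_{[N]}\to g$ in $L^s$,
$$
\frac1N\tr\big(T(f^{-1})T(g)\big)=\int\tr(f^{-1}g_{[N]})\to\alpha^*\mathcal J\alpha.
$$

We now show that $\Delta=T(f^{-1})-\Gamma^{-1}\ge0$ is negligible. The isometries $J_\lambda:v\mapsto N^{-1/2}(e^{in\lambda}v)_{n\le N}$ satisfy $N\int J_\lambda J_\lambda^*=\Id$ and
$$
J_\lambda^*\Gamma^{-1}J_\lambda\ge(J_\lambda^*\Gamma J_\lambda)^{-1}=f_{[N]}(\lambda)^{-1}.
$$
Hence $\tr\Gamma^{-1}\ge N\int\tr f_{[N]}^{-1}$. As $f_{[N]}\to f$ almost everywhere, Fatou's lemma gives $\tr\Delta=o(N)$. For every $t>0$,
$$
0\le\tr(\Delta T(g))\le t\tr\Delta+CN\|f^{-1}\|_{L^{s'}}\big\|g\mathbf 1_{\{\|g\|>t\}}\big\|_{L^s}.
$$
So $\tr(\Delta T(g))=o(N)$, and $\|R\|_2^2/N\to\alpha^*\mathcal J\alpha$.

The variance of $|R\eps|^2$ is at most $2\|R\|^2\|R\|_2^2=o(N^2)$. Therefore $V_N/N\to\mathcal J$ in probability. The quadratic form $\alpha^*U^*\eps=\langle R\eps,\eps\rangle$ is centered, its variance is $\|R\|_2^2+\tr R^2=\|R\|_2^2$, and its eigenvalues are $o(\sqrt N)$. Lindeberg's theorem gives $N^{-1/2}U^*\eps\Rightarrow\mathcal N(0,\mathcal J)$, and the result follows from \eqref{mle}. \qed

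\end{document}
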